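# Dual ϕ-divergences, exponential consistency and robustness in models of bounded information radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum dual ϕ-divergence procedures use the data only through the empirical means of functions chosen in advance. We bound the cost of this restriction. Suppose that all the laws of a model lie within Kullback–Leibler divergence $\kappa\lambda$ of one law, and that some test between two composite hypotheses has errors at most $e^{-n\lambda}$ with $n$ observations, where $\lambda\le1\le\kappa$ and $n\lambda\ge22+\log\kappa$. We prove that $e^{O(\kappa n\lambda)}$ bounded functions in the dual representation then separate the hypotheses with a margin of order $\lambda$. The order $\kappa n\lambda$ is optimal. From $O(\kappa n)$ observations on, the resulting dual test has an error exponent of order $\lambda$ and resists adversarial outliers. Analogous results hold for robust tests and for estimates. When the information radius is bounded, exponential consistency and resistance to a positive fraction of outliers therefore require the same order of sample size, which is given by a covering number involving a single observation.

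**Résumé**

**ϕ-divergences duales, consistance exponentielle et robustesse dans les modèles de rayon d'information borné.** Dans de tels modèles, les tests à erreurs exponentiellement petites et les tests résistant à une proportion positive de données aberrantes exigent des tailles d'échantillon du même ordre. Cet ordre est donné par un nombre de recouvrement, et un test de ϕ-divergence duale l'atteint.

## Version française abrégée

Supposons que toutes les lois du modèle soient à divergence de Kullback–Leibler au plus $\kappa\lambda$ d'une même loi, avec $\lambda\le1\le\kappa$ et $n\lambda\ge22+\log\kappa$. Si un test fondé sur $n$ observations a des erreurs majorées par $e^{-n\lambda}$, alors $e^{O(\kappa n\lambda)}$ fonctions suffisent, dans la représentation duale, à séparer les hypothèses avec une marge d'ordre $\lambda$ (Théorème 2.1). Les Théorèmes 2.2 et 2.3 traitent les tests robustes et les estimateurs. La preuve principale repose sur une inégalité différentielle pour l'affinité de Hellinger entre deux mélanges de lois produits.

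## 1. Introduction and notations

Let $\mathcal X$ be a Polish space and $\{P_\theta,\ \theta\in\Theta\}$ a family of Borel probability measures (p.m.'s) on it, indexed by an arbitrary set. We write $Pf=\int f\,dP$. We denote by $KL$ the Kullback–Leibler divergence, and by $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ the squared Hellinger distance.

Let $\varphi:[0,\infty)\to[0,\infty]$ be convex and $\mathcal C^2$ near $1$, with $\varphi(1)=0$ and $\varphi''(1)=1$. Let $\varphi^*$ be its convex conjugate. Fix $b\in(0,1/2]$ such that $1/2\le(\varphi^*)''\le2$ on $[-b,b]$. For $|y|\le b$ we then have

$$y+y^2/4\le\varphi^*(y)\le y+y^2,\qquad \varphi^*(y)/2-\varphi^*(y/2)\ge y^2/16. \tag{1}$$

The letters $c,C$ denote positive constants that depend only on $\varphi$ and may change from line to line.

For a class $\mathcal F$ of measurable functions, put

$$\phi_{\mathcal F}(P,Q):=\sup_{f\in\mathcal F}\{Pf-Q\varphi^*(f)\}. \tag{2}$$

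Keziou [13] showed that (2) equals the ϕ-divergence when $\mathcal F$ contains $\varphi'(dP/dQ)$, under smoothness and integrability conditions. Replacing $Q$ by the empirical measure $\mathbb P_N$ gives procedures that need no smoothing [6,13]. The *minimum dual estimate* minimizes $\alpha\mapsto\phi_{\mathcal F}(P_\alpha,\mathbb P_N)$. The *dual test* of $\Theta_0$ against $\Theta_1$ rejects when $\inf_{\alpha\in\Theta_0}\phi_{\mathcal F}(P_\alpha,\mathbb P_N)$ exceeds a threshold. The same criterion defines $f$-GANs [19]. The robustness of these and related minimum distance procedures is studied in [1,11,20,22,23].

Those works show that particular classes of functions give good procedures. We ask the converse question: if some procedure of any form is accurate or robust, is there a dual procedure with the same property and a comparable sample size?

For tests, this asks for a converse to the construction of Le Cam [16] and Birgé [4]. They obtain exponentially small errors by covering the alternative with a limited number of convex sets; see also [12,14]. The known necessary conditions are of three kinds.

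- The Kraft–Le Cam criterion, extended in [15], is exact, but it involves convex hulls of $n$-fold products.
- The topological criteria of [9,17] concern consistency for fixed hypotheses and do not give the sample size.
- Quantitative answers exist for particular problems. Barron [3] characterized exponential consistency against alternatives defined through partitions. High-confidence identity testing is solved in [8], and robust testing of a Gaussian mean in [7].

General reductions between different types of contamination are given in [5].

We obtain a quantitative converse for arbitrary composite hypotheses. The only assumption on the model is a bound on its information radius, condition (C.1) below. No convexity, smoothness, finite dimension or pointwise bound on the densities is required. Our results are existence statements. The class $\mathcal F$ depends on the problem, may be exponentially large, and need not be the class built from the likelihood ratios of the model in [13].

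## 2. Results

Let $0<\lambda\le1\le\kappa$ and let $n$ be an integer. We will use the following conditions.

(C.1) There is a p.m. $R$ such that $KL(P_\theta,R)\le\kappa\lambda$ for all $\theta\in\Theta$.

(C.2) $n\lambda\ge22+\log\kappa$.

The *information radius* of the model is $\inf_R\sup_\theta KL(P_\theta,R)$. On a finite space it is at most $\log|\mathcal X|$.

### 2.1. The dual entropy

Let $\Gamma\subset\Theta\times\Theta$ be the set of pairs that have to be distinguished. For $\gamma>0$, define the *dual entropy*

$$H(\Gamma,\gamma):=\inf\big\{\log|\mathcal F|:\ \phi_{\mathcal F}(P_\alpha,P_\theta)\ge\gamma\ \text{ for all }(\alpha,\theta)\in\Gamma\big\}.$$

The infimum is over finite nonempty classes of measurable functions bounded by $b$, and $\inf\emptyset=\infty$. No product measure appears in this definition.

We say that $\mathcal F$ *decides $\Gamma$ with parameters $(N,\varepsilon,\delta)$* if there are numbers $u<v$ with the following property. For every $\theta\in\Theta$, on an event of $P_\theta^N$-probability at least $1-\delta$,

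$$\phi_{\mathcal F}(P_\theta,\mathbb P)\le u\qquad\text{and}\qquad \phi_{\mathcal F}(P_\alpha,\mathbb P)\ge v\ \text{ whenever }(\alpha,\theta)\in\Gamma. \tag{3}$$

Here $\mathbb P$ ranges over the empirical measures of all samples obtained by replacing at most $\varepsilon N$ of the $N$ observations.

If $\Gamma=\Theta_0\times\Theta_1$, the dual test with threshold $u$ then has both errors at most $\delta$. This holds even if the replacements are chosen after seeing the data. The following sufficient condition is of a classical type.

**Proposition 2.1.** *If $H(\Gamma,\gamma)<\infty$, there is a finite class that decides $\Gamma$ with parameters $(N,\gamma/10,e^{-N\gamma/320})$ for all $N\ge320\,(H(\Gamma,\gamma)+\log2)/\gamma$.*

### 2.2. Tests with exponentially small errors

Our main result is the converse.

**Theorem 2.1.** *Assume* (C.1) *and* (C.2). *Suppose that some test of $\Theta_0$ against $\Theta_1$, based on $n$ observations and possibly randomized, has both errors uniformly bounded by $e^{-n\lambda}$. Then*

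$$H(\Theta_0\times\Theta_1,\,c\lambda)\le C\kappa n\lambda. \tag{4}$$

*Consequently, one finite class decides $\Theta_0\times\Theta_1$ with parameters $(N,c\lambda,e^{-cN\lambda})$ for all $N\ge C\kappa n$.*

**Remark 1.** Assume (C.1) and let $\Gamma=\Theta_0\times\Theta_1$. Let $n(\lambda)$ be the least $n$ satisfying (C.2) for which a test with errors at most $e^{-n\lambda}$ exists. Proposition 2.1 and Theorem 2.1 give

$$\frac{H(\Gamma,c\lambda)}{C\kappa\lambda}\ \le\ n(\lambda)\ \le\ \frac{H(\Gamma,320\lambda)+23+\log\kappa}{\lambda}.$$

When $\kappa$ is bounded, the two sides have the same form. This covers a fixed exponent in a model of bounded radius. It also covers shrinking neighbourhoods, when the exponent is of the order of the radius.

**Remark 2.** Write $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$. Together with (1), this gives $Pf-Q\varphi^*(f)\le9h^2(P,Q)$ for $|f|\le b$. So if $\Theta_0=\{\alpha\}$, inequality (4) covers the alternative by $e^{C\kappa n\lambda}$ convex sets, each at squared Hellinger distance at least $c\lambda$ from $P_\alpha$. For bounded $\kappa$, the covering condition of Le Cam and Birgé, stated with general convex sets, is therefore necessary up to constants.

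### 2.3. Tests that resist outliers

Call a non-randomized test on $\mathcal X^n$ *$\varepsilon$-resistant* if the following holds for $i=0,1$ and each $\theta\in\Theta_i$. There is a Borel set $A_\theta$ with $P_\theta^n(A_\theta)\ge1/2$ such that the test chooses $\Theta_i$ on every sample that differs from a point of $A_\theta$ in at most $\varepsilon n$ coordinates.

A dual test can retain almost all of this contamination level.

**Theorem 2.2.** *Let $\varepsilon,\eta\in(0,1)$, and assume* (C.1) *and* (C.2) *with $\lambda=\eta^2\varepsilon^2$. If an $\varepsilon$-resistant test based on $n$ observations exists, then there is a class $\mathcal F$ with $\log|\mathcal F|\le C\kappa n\lambda$ that decides $\Theta_0\times\Theta_1$ with parameters $(N,(1-\eta)\varepsilon,e^{-cN\lambda})$ for all $N\ge C\kappa n$.*

**Corollary 2.1.** *Consider testing problems $\Gamma_j=\Theta_{0,j}\times\Theta_{1,j}$, $j\ge1$, on possibly different sample spaces, with uniformly bounded information radii. Let $m_j\to\infty$. The following statements, each understood for all large $j$, are equivalent.*

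(a) *For some $\lambda>0$ and some sample sizes $n_j\asymp m_j$, there are tests with errors at most $e^{-\lambda n_j}$.*

(b) *For some $\varepsilon>0$ and some sample sizes $n_j\asymp m_j$, there are $\varepsilon$-resistant tests.*

(c) *For some $\gamma>0$, $H(\Gamma_j,\gamma)=O(m_j)$.*

*When they hold, dual tests achieve* (a) *and* (b) *simultaneously.*

Indeed, Theorem 2.1 gives (a)⇒(c), Proposition 2.1 gives (c)⇒(a) and (c)⇒(b), and Theorem 2.2 gives (b)⇒(a).

### 2.4. Minimum dual estimates

Let $T$ map $\Theta$ into a metric space $(E,d)$. For instance, $T(\theta)$ may be the parameter, the law, or its divergence from a given law.

Call an estimate $\hat T$ *$\varepsilon$-resistant with accuracy $r$* if for each $\theta$ there is a Borel set $A_\theta$ with $P_\theta^n(A_\theta)\ge1/2$ such that $d(\hat T,T(\theta))\le r$ on every sample within $\varepsilon n$ replacements of $A_\theta$. Put

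$$\Gamma_r:=\{(\alpha,\theta):\ d(T(\alpha),T(\theta))>6r\}.$$

**Theorem 2.3.** *Assume* (C.1) *and* (C.2).

(a) *If some estimate satisfies $P_\theta^n\{d(\hat T,T(\theta))>r\}\le e^{-n\lambda}$ for all $\theta$, then the conclusions of Theorem 2.1 hold with $\Gamma_r$ in place of $\Theta_0\times\Theta_1$.*

(b) *If $\lambda=\eta^2\varepsilon^2$ with $\varepsilon,\eta\in(0,1)$, and some estimate based on $n$ observations is $\varepsilon$-resistant with accuracy $r$, then the conclusion of Theorem 2.2 holds for $\Gamma_r$.*

*In both cases, let $N\ge C\kappa n$, and let $\hat\alpha$ minimize $\phi_{\mathcal F}(P_\alpha,\mathbb P)$ to within $(v-u)/2$. Then $d(T(\hat\alpha),T(\theta))\le6r$ with probability at least $1-e^{-cN\lambda}$, under the stated contamination.*

### 2.5. The role of the information radius

**Proposition 2.2.** (a) *There is an absolute constant $\kappa_0$ with the following property. Whenever $\kappa\ge\kappa_0$, $\kappa\lambda\le1/4$ and* (C.2) *holds, some problem satisfies the assumptions of Theorem 2.1 and has $H(\Theta_0\times\Theta_1,\gamma)\ge c\kappa n\gamma$ for all $\gamma>0$. Thus the order of the bound* (4) *cannot be improved.*

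(b) *Without* (C.1), *there is a problem that can be tested without error from two observations, although $H(\Theta_0\times\Theta_1,\gamma)=\infty$ for all $\gamma>0$.*

## 3. Proofs

We use two standard inequalities. Let $\bar Y$ be the mean of $m$ independent copies of a variable $Y$ with $|Y|\le2$. The bound $e^y\le1+y+y^2$ for $|y|\le1$, applied to $\pm Y/16$, gives for each sign

$$\Pr\{\pm(\bar Y-EY)\ge EY^2/16+z\}\le e^{-mz/16}. \tag{5}$$

For p.m.'s $S,S'$ and an event $B$, data processing gives

$$S(B)\log\big(1/S'(B)\big)\le KL(S,S')+\log2. \tag{6}$$

### 3.1. Proof of Proposition 2.1

Let $\mathcal G$ attain $H(\Gamma,\gamma)$. Put $\mathcal F=\{g/2:g\in\mathcal G\}$ and $Q=P_\theta$. By (1), $|\varphi^*(g/2)|\le|g|\le1/2$.

Apply (5) with $z=\gamma/10$. Replacing $\gamma N/10$ observations changes each empirical mean by at most $\gamma/10$. So, outside an event of probability at most $2|\mathcal G|e^{-N\gamma/160}\le e^{-N\gamma/320}$,

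$$|(\mathbb P-Q)\varphi^*(g/2)|\le Qg^2/16+\gamma/5\qquad\text{for all }g\in\mathcal G.$$

The first part of (1) then gives $\phi_{\mathcal F}(Q,\mathbb P)\le\gamma/5$. For $(\alpha,\theta)\in\Gamma$, the second part gives

$$\phi_{\mathcal F}(P_\alpha,\mathbb P)\ge\tfrac12\phi_{\mathcal G}(P_\alpha,Q)-\gamma/5\ge3\gamma/10.\qquad\square$$

### 3.2. Two lemmas

In Sections 3.2–3.5 we assume (C.1) and (C.2), and take densities with respect to $R$. Set

$$\tau:=\lambda/1000,\qquad L:=2\kappa\lambda/\tau=2000\kappa .$$

By (C.2), $\log L\le n\lambda$.

**Lemma 3.1.** *For each density $p$ of the model there is a bounded probability density $\tilde p$ such that*

$$\tilde p\le p/(1-\tau),\qquad \int\tilde p^{\,1+1/L}\,dR\le1+5\tau .$$

*In particular, the two laws are within total variation distance $\tau$.*

*Proof.* Let $\psi(y)=y\log y-y+1\ge0$, so that $\int\psi(p)\,dR\le\kappa\lambda$. Put $p_*=\min(p,e^L)$. On $\{p>e^L\}$ we have $\psi(p)\ge(L-1)p$. Hence $1-\tau\le\int p_*\,dR\le1$.

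Comparing second derivatives gives, for $0\le y\le e^L$,

$$y^{1+1/L}\le1+(1+1/L)(y-1)+(3/L)\psi(y).$$

Since $\psi(p_*)\le\psi(p)$, it follows that $\int p_*^{1+1/L}dR\le1+3\tau/2$. Take $\tilde p=p_*/\int p_*\,dR$. $\square$

For $|f|\le1/2$ and a pair $\omega=(P,Q)$ of p.m.'s, define

$$V(f,\omega):=(P-Q)f-(P+Q)f^2,\qquad W(f,\omega):=(P-Q)f-\tfrac12(P+Q)f^2 .$$

The maximum of $V(\cdot,\omega)$ is attained at $f=(p-q)/(2(p+q))$, with $0/0=0$. Its value is $\frac14\int(p-q)^2/(p+q)\,dR$. Therefore

$$h^2(P,Q)/2\le\max_fV(f,\omega)\le h^2(P,Q). \tag{7}$$

For two laws of the model, $h^2(P,Q)\le2h^2(P,R)+2h^2(Q,R)\le2\kappa\lambda$. Replacing both laws as in Lemma 3.1 changes $V$ by at most $2\tau$, because $f\pm f^2$ has oscillation at most $1$.

We identify $(\alpha,\theta)\in\Gamma$ with $\omega=(P_\alpha,P_\theta)$. The next lemma reduces the construction of one class for all pairs to the construction of one function for each prior. Fractional covers by test functions, and the Kullback–Leibler radius, also appear in Feldman's study of statistical queries [10].

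**Lemma 3.2.** *Let $0<a\le1/2$ and $0<\rho,\zeta\le1$. Suppose that for every finitely supported p.m. $\mu$ on $\Gamma$ there is an $f$ with $|f|\le a$ and $\mu\{\omega:V(f,\omega)\ge\gamma\}\ge\rho$. Then there is a class $\mathcal F$ of functions bounded by $a$ such that*

$$|\mathcal F|\le C\Big(\frac{1+\kappa\lambda/\zeta}{\rho}\Big)^2,\qquad \max_{f\in\mathcal F}W(f,\omega)\ge\gamma-\zeta\quad\text{for all }\omega\in\Gamma .$$

*Proof.* Suppose first that $\Gamma$ is finite. The minimax theorem for finite games gives a finitely supported p.m. $\sigma$ on functions bounded by $a$ such that $\sigma\{f:V(f,\omega)\ge\gamma\}\ge\rho$ for every $\omega$.

Let $m,M$ be integers to be chosen. For $z=(x_i,y_i)_{i\le m}$, put

$$\xi_f(x,y)=f(x)-f(y)-\tfrac34\big(f(x)^2+f(y)^2\big),\qquad G(z)=\Big\{f:\ \frac1m\sum_i\xi_f(x_i,y_i)>\gamma-\frac\zeta2\Big\}.$$

Draw $f_1,\dots,f_M$ independently from $\sigma$. Let $B$ be the set of $z$ for which $\sigma(G(z))\ge\rho/2$ but no $f_j$ lies in $G(z)$. The expectation of $R^{2m}(B)$ is at most $e^{-M\rho/2}$. Fix a draw for which $R^{2m}(B)\le e^{-M\rho/2}$.

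Suppose that some $\omega=(P,Q)$ has $W(f_j,\omega)<\gamma-\zeta$ for all $j$. Let $z$ have law $(P\otimes Q)^m$, and put $e_m=e^{-m\zeta/32}$. We have $E\xi_f^2\le4(P+Q)f^2$, and we obtain three bounds.

- By (5), each $f_j$ lies in $G(z)$ with probability at most $e_m$.
- By (5), each $f$ with $V(f,\omega)\ge\gamma$ lies outside $G(z)$ with probability at most $e_m$. By Markov's inequality, $\sigma(G(z))<\rho/2$ then has probability at most $2e_m$.
- By (6), $B$ has probability at most $2(2m\kappa\lambda+1)/(M\rho)$.

These events cover all $z$, so

$$1\le(M+2)e_m+\frac{2(2m\kappa\lambda+1)}{M\rho}.$$

Take $m=\lceil32\zeta^{-1}\log(4M+8)\rceil$ and $M=\lceil C((1+\kappa\lambda/\zeta)/\rho)^2\rceil$. The first term is at most $1/4$. For $C$ large, the second is at most $1/2$. This contradiction settles the finite case, with $M$ independent of $\Gamma$.

For general $\Gamma$, give the ball of radius $a$ in $L^\infty(R)$ its compact weak* topology. Since $-f^2=\inf_g(g^2-2fg)$, each $W(\cdot,\omega)$ is upper semicontinuous. Hence the sets

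$$\{(f_1,\dots,f_M):\ \max_jW(f_j,\omega)\ge\gamma-\zeta\},\qquad\omega\in\Gamma,$$

are closed. They have the finite intersection property, so they have a common point. Choose versions of its coordinates that are bounded by $a$ everywhere. $\square$

### 3.3. Proof of Theorem 2.1

Fix a finitely supported p.m. $\mu$ on $\Gamma=\Theta_0\times\Theta_1$. For $\omega$ in its support, let $p_\omega,q_\omega$ be the two densities after the modification of Lemma 3.1.

The test separates the two mixtures of product laws generated by $\mu$. However, these mixtures induce different posteriors on $\omega$, and we need a single posterior under which the averages of $p_\omega$ and $q_\omega$ are far apart. To find it, we deform one mixture into the other while decreasing the sample size. This is in the spirit of interpolation arguments for mean-field models [2,18].

*Step 1: an interpolated affinity.* For $t\in[0,1]$, $m\ge0$ and $x\in\mathcal X^m$, put

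$$\ell_{\omega,t}(x)=\prod_{i=1}^m\big((1-t)p_\omega+tq_\omega\big)(x_i),\qquad J_t(x)=\sum_\omega\mu(\omega)\ell_{\omega,t}(x).$$

On the disjoint union of the spaces $\mathcal X^m$, let $\Pi_s=\sum_me^{-s}\frac{s^m}{m!}R^m$. Define

$$a_m(t)=\int\sqrt{J_0J_t}\,dR^m,\qquad A(t,s)=\int\sqrt{J_0J_t}\,d\Pi_s,\qquad D=-\log A .$$

Then $e^{-s}\le A\le1$ and $D(0,s)=0$.

For $0<t<1$ we have $|\partial_tJ_t|\le mJ_t/\min(t,1-t)$, and $J_t>0$ wherever $J_0>0$. The densities are bounded and $a_m\le1$, so we may differentiate under the integrals and the sum. Thus $D$ is continuous on $[0,1]\times(0,\infty)$, and $\mathcal C^1$ for $0<t<1$.

For $0<t<1$, let $\nu$ be the p.m. with density $\sqrt{J_0J_t}/A$ with respect to $\Pi_s$. When $J_0(x)>0$, define

$$\mu_x(\omega)=\frac{\mu(\omega)\ell_{\omega,t}(x)}{J_t(x)},\qquad \bar p_x=\sum_\omega\mu_x(\omega)p_\omega,\qquad \bar q_x=\sum_\omega\mu_x(\omega)q_\omega .$$

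Define also the predictive densities

$$u_x(y)=\frac{J_0(x,y)}{J_0(x)},\qquad v_x(y)=\frac{J_t(x,y)}{J_t(x)}=(1-t)\bar p_x(y)+t\bar q_x(y).$$

*Step 2: the two derivatives.* Since $\partial_sA=\sum_me^{-s}\frac{s^m}{m!}(a_{m+1}-a_m)$, we have

$$\partial_sD=E_\nu\,h^2(u_x,v_x). \tag{8}$$

By symmetry, the $m+1$ coordinates contribute equally to the derivative of $a_{m+1}$. Hence

$$a_{m+1}'(t)=\frac{m+1}2\int\sqrt{J_0J_t}(x)\int_{v_x>0}\sqrt{u_x/v_x}\,(\bar q_x-\bar p_x)\,dR\ dR^m(x).$$

Summing over $m$ and using $\int_{v_x>0}(\bar q_x-\bar p_x)\,dR=0$, we get

$$\partial_tD=\frac s2\,E_\nu\int_{v_x>0}\frac{\bar p_x-\bar q_x}{\sqrt{v_x}}\,\big(\sqrt{u_x}-\sqrt{v_x}\big)\,dR .$$

The Cauchy–Schwarz inequality gives $(\sqrt{\bar p_x}+\sqrt{\bar q_x})^2\le v_x/(t(1-t))$. Applying it once more, to the integral, yields

$$\partial_tD\le\frac{s}{\sqrt{t(1-t)}}\,E_\nu\big[h(\bar p_x,\bar q_x)\,h(u_x,v_x)\big]. \tag{9}$$

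Now follow the path $t=\sin^2(\pi w/2)$, $s=(4-2w)n$, for $0\le w\le1$. Along it, $dt/dw=\pi\sqrt{t(1-t)}$ and $s\le4n$. By (8) and (9),

$$\frac{dD}{dw}\le E_\nu\big[4\pi n\,h(\bar p_x,\bar q_x)\,h(u_x,v_x)-2n\,h^2(u_x,v_x)\big]\le20\,n\,E_\nu\,h^2(\bar p_x,\bar q_x). \tag{10}$$

The decrease of the sample size has absorbed the term $h(u_x,v_x)$, which involved two different posteriors.

*Step 3: use of the test.* Under the modified laws, the test has errors at most $(1-\tau)^{-n}e^{-n\lambda}\le e^{-n\lambda/2}$. The same holds under their mixtures. Splitting the affinity according to the decision and using Cauchy–Schwarz, we get $a_m(1)\le2e^{-n\lambda/4}$ for $m\ge n$.

A Poisson variable of mean $2n$ is less than $n$ with probability at most $(2/e)^n\le e^{-n\lambda/4}$. Hence, by (C.2),

$$D(1,2n)\ge n\lambda/4-\log3\ge n\lambda/5 .$$

Apply the mean value theorem between $w=0$ and the first $w$ at which $D=n\lambda/5$. Together with (10), it gives a point of the path with $0<t<1$ at which

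$$E_\nu\,h^2(\bar p_x,\bar q_x)\ge\lambda/100=10\tau,\qquad A\ge e^{-n\lambda/5}. \tag{11}$$

We fix this point.

*Step 4: from the posterior to the prior.* Put

$$f_x=\frac{\bar p_x-\bar q_x}{2(\bar p_x+\bar q_x)},\qquad S_x=\{\omega:\ V(f_x,\omega)\ge2\tau\},$$

where $V$ is computed with the original laws. Since $V$ is linear in the pair of laws, (7) and the two remarks after it give

$$\tfrac12h^2(\bar p_x,\bar q_x)-2\tau\le\sum_\omega\mu_x(\omega)V(f_x,\omega)\le2\tau+2\kappa\lambda\,\mu_x(S_x).$$

By (11), it follows that $E_\nu\,\mu_x(S_x)\ge\tau/(2\kappa\lambda)=1/L$.

Let $\rho_\mu=\max_x\mu(S_x)$ and $U=\sum_\omega\mu(\omega)\ell_{\omega,t}^{1+1/L}$. Hölder's inequality gives

$$J_t(x)\,\mu_x(S_x)\le U(x)^{L/(L+1)}\,\rho_\mu^{1/(L+1)} .$$

By Lemma 3.1 and convexity, $\int U\,d\Pi_s\le e^{5\tau s}\le e^{n\lambda/50}$. We now use Cauchy–Schwarz with $\int J_0\,d\Pi_s=1$, and then Jensen's inequality and (11):

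$$\frac1L\le E_\nu\sqrt{\mu_x(S_x)}\le\frac1A\Big(\int_{J_0>0}J_t\,\mu_x(S_x)\,d\Pi_s\Big)^{1/2}\le e^{n\lambda}\rho_\mu^{1/(2L+2)} .$$

Since $\log L\le n\lambda$, we conclude that $\rho_\mu\ge e^{-4(L+1)n\lambda}$. This bound does not depend on $\mu$.

*Step 5: conclusion.* Apply Lemma 3.2 with $a=1/2$, $\gamma=2\tau$, $\zeta=\tau$ and $\rho=e^{-4(L+1)n\lambda}$. We obtain a class $\mathcal F$ with $\log|\mathcal F|\le C\kappa n\lambda$ such that every $\omega=(P,Q)\in\Gamma$ has some $f\in\mathcal F$ with $W(f,\omega)\ge\tau$. For this $f$, by (1) and $b\le1/2$,

$$P(bf)-Q\varphi^*(bf)\ge b(P-Q)f-b^2Qf^2\ge b\,W(f,\omega)\ge b\tau .$$

The class $b\mathcal F$ proves (4). The last assertion of the theorem follows from Proposition 2.1. $\square$

### 3.4. Proof of Theorem 2.2

Fix a finitely supported p.m. $\mu$ on $\Theta_0\times\Theta_1$. Let $A_i$ be the union of the sets $A_\theta$ over the finitely many $\theta\in\Theta_i$ involved. The Hamming distance between $A_0$ and $A_1$ is at least $2\lfloor\varepsilon n\rfloor+1\ge2\varepsilon n-1$.

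After removing an $R^n$-null set, we may assume that $A_0$ is σ-compact. The Hamming distance $\Phi$ to $A_0$ is then a Borel function. Changing one coordinate changes $\Phi$ by at most $1$. By the Efron–Stein inequality, its variance under any product law is at most $n/4$. For $(P,Q)$ in the support of $\mu$, Chebyshev's inequality therefore gives

$$P^n\Phi\le\sqrt{n/2},\qquad Q^n\Phi\ge2\varepsilon n-1-\sqrt{n/2}.$$

Let $\tilde P,\tilde Q$ be given by Lemma 3.1. Passing to these laws changes each of the two expectations by at most $n\tau$.

We now use the hybrid argument of cryptography [21]. For $i\le n$ and $z\in\mathcal X^{n-1}$, let $\Phi_{i,z}(y)$ be the value of $\Phi$ when $y$ is inserted into $z$ at position $i$. Let $g_{i,z}$ be $-\Phi_{i,z}$ plus a constant, chosen so that $|g_{i,z}|\le1/2$.

Take $i$ uniform and, given $i$, take $z$ with law $\tilde Q^{i-1}\otimes\tilde P^{n-i}$. Telescoping gives $E(\tilde P-\tilde Q)g_{i,z}=(\tilde Q^n\Phi-\tilde P^n\Phi)/n$. Since $n\eta^2\varepsilon^2\ge22$, we obtain

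$$E(P-Q)g_{i,z}\ge2\varepsilon-1/n-\sqrt{2/n}-4\tau\ge(2-\eta/2)\varepsilon .$$

By Pinsker's inequality, $(P-Q)g_{i,z}\le\sqrt{2\kappa\lambda}=\sqrt{2\kappa}\,\eta\varepsilon$. So the event

$$\{(i,z):\ (P-Q)g_{i,z}\ge(2-\eta)\varepsilon\} \tag{12}$$

has probability at least $1/(2\sqrt{2\kappa})\ge1/L$.

Consider the reference law under which $i$ is uniform and $z$ is independent of $i$ with law $R^{n-1}$. The density of the law of $(i,z)$ with respect to it has moment of order $1+1/L$ at most $(1+5\tau)^n\le e^{n\lambda}$. By Hölder's inequality, (12) has reference probability at least $\rho:=e^{-2(L+1)n\lambda}$. The reference law does not depend on $(P,Q)$. Averaging over $\mu$, we find one $(i,z)$ that belongs to (12) for a set of pairs of $\mu$-measure at least $\rho$.

Put $\beta=b\eta\varepsilon$. For these pairs,

$$V(\beta g_{i,z},\omega)\ge\beta(2-\eta)\varepsilon-\beta^2/2\ge\beta\varepsilon(2-5\eta/4).$$

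Apply Lemma 3.2 with $a=\beta/2$ and $\zeta=\beta\eta\varepsilon/4=b\lambda/4$. We obtain a class $\mathcal F$ with $\log|\mathcal F|\le C\kappa n\lambda$ such that

$$|f|\le\beta/2\ \text{ for all }f\in\mathcal F,\qquad \max_{f\in\mathcal F}(P-Q)f\ge\beta\varepsilon(2-3\eta/2)\ \text{ for all pairs}. \tag{13}$$

It remains to check (3). By Hoeffding's inequality, $|(\mathbb P_N-P_\theta)f|\le\beta\eta\varepsilon/8$ for all $f\in\mathcal F$, outside an event of probability at most $2|\mathcal F|e^{-N\lambda/32}$. This is at most $e^{-cN\lambda}$ when $N\ge C\kappa n$.

After $(1-\eta)\varepsilon N$ replacements we still have $|(\mathbb P-P_\theta)f|\le\beta\varepsilon(1-7\eta/8)$. Moreover, $0\le\varphi^*(f)-f\le\beta\eta\varepsilon/8$. Hence (3) holds with

$$u=\beta\varepsilon(1-7\eta/8),\qquad v=\beta\varepsilon(1-3\eta/4).\qquad\square$$

### 3.5. Proof of Theorem 2.3

Let $T(\theta_1),\dots,T(\theta_M)$ be at mutual distances greater than $2r$. The events $\{d(\hat T,T(\theta_j))\le r\}$ are disjoint, so one of them has $R^n$-probability at most $1/M$. Its $P_{\theta_j}^n$-probability is at least $1/2$. By (6), $M\le4e^{2\kappa n\lambda}$.

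Take a maximal such family, and put

$$\Theta_0^j=\{\theta:\ d(T(\theta),T(\theta_j))\le2r\},\qquad\Theta_1^j=\{\theta:\ d(T(\theta),T(\theta_j))>4r\}.$$

Then $\Gamma_r\subset\bigcup_j\Theta_0^j\times\Theta_1^j$. Consider the test that rejects $\Theta_0^j$ when $d(\hat T,T(\theta_j))>3r$. It satisfies the assumption of Theorem 2.1 in case (a), and that of Theorem 2.2 in case (b).

Take the union over $j$ of the classes given by (4) in case (a), or by (13) in case (b). The logarithm of its cardinality is still at most $C\kappa n\lambda$. We conclude by Proposition 2.1 in case (a), and by the argument following (13) in case (b).

Finally, (3) gives $\phi_{\mathcal F}(P_{\hat\alpha},\mathbb P)\le(u+v)/2<v$. Hence $(\hat\alpha,\theta)\notin\Gamma_r$. $\square$

### 3.6. Proof of Proposition 2.2

(a) Let the null law $R$ be uniform on $\{1,\dots,k\}\times\{-1,1\}$. For $\theta\in\{-1,1\}^k$, let the alternative have density $p_\theta(j,y)=1+ay\theta_j$, where $a^2=\kappa\lambda\le1/4$. Then $KL(P_\theta,R)\le a^2$, and $P_\theta$ is at total variation distance $a/2$ from $R$.

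By [8], uniformity on $2k$ points can be tested against all laws at distance at least $a/2$, with errors at most $\delta$, from

$$C_1a^{-2}\big(\sqrt{k\log(1/\delta)}+\log(1/\delta)\big)$$

observations, where $C_1$ is absolute. Take $\delta=e^{-n\lambda}$, $\kappa\ge2C_1$ and $k=\lfloor\kappa^2n\lambda/(4C_1^2)\rfloor$. Then this number is at most $n$.

Suppose that $\phi_{\mathcal F}(R,P_\theta)\ge\gamma$ for all $\theta$. Some $f\in\mathcal F$ satisfies $Rf-P_\theta\varphi^*(f)\ge\gamma$ on a set of at least $2^k/|\mathcal F|$ parameters. Let $\bar\theta$ and $\bar p\ge1/2$ be the averages of $\theta$ and $p_\theta$ over this set. Jensen's inequality gives

$$e^{\|\bar\theta\|^2}\le|\mathcal F|\,2^{-k}\sum_\theta e^{\langle\bar\theta,\theta\rangle}\le|\mathcal F|\,e^{\|\bar\theta\|^2/2}.$$

Hence $\|\bar\theta\|^2\le2\log|\mathcal F|$, and by (1),

$$\gamma\le\int\big[(1-\bar p)f-\bar pf^2/4\big]dR\le\int\frac{(1-\bar p)^2}{\bar p}\,dR\le\frac{2a^2\|\bar\theta\|^2}{k}\le\frac{4a^2\log|\mathcal F|}{k}.$$

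Thus $\log|\mathcal F|\ge c\kappa n\gamma$.

(b) Let the null law $R$ be the product Lebesgue measure on $\mathcal X=[0,1]^{\mathbb N}$. For $k\ge1$ and $\theta=(x^1,\dots,x^k)\in\mathcal X^k$, let the alternative $P_\theta$ draw each coordinate $i$ independently and uniformly from $x_i^1,\dots,x_i^k$. Two observations agree in some coordinate with probability one under $P_\theta$, and with probability zero under $R$. This gives a test without error.

Now draw $\theta$ from $R^k$, and independently draw $\sigma_1,\sigma_2,\dots$ independent and uniform modulo $k$. The points $y^j=(x_i^{\sigma_i+j})_i$, $1\le j\le k$, are independent with law $R$. Given $\theta$, each of them has law $P_\theta$. For any finite class $\mathcal F$ bounded by $b$, (1) and Jensen's inequality give

$$E\,\phi_{\mathcal F}(R,P_\theta)\le E\max_{f\in\mathcal F}\Big(Rf-\frac1k\sum_{j=1}^kf(y^j)\Big)\longrightarrow0\qquad(k\to\infty).$$

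So no finite class separates the hypotheses with a positive margin. $\square$
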